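\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\vx}{{\vec{x}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp convergence rates of shallow quadratic neural networks\\ for curved cluster boundaries}
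\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well shallow networks with quadratic decision functions approximate a piecewise smooth function of two variables. The answer depends on one integer, the order of contact $m$ between the level curves of the neurons and the jump curve. Unless the jump curve consists of ellipses, $m$ equals $2$ for affine linear, $3$ for circular, $4$ for parabolic and $5$ for general quadratic neurons. For elliptic and hyperbolic neurons it equals $4$ or $5$, according to the sign of the affine curvature. With $N$ sigmoid neurons and outer weights bounded in $\ell^2$, the best $L^2$-error is $N^{-m/4+o(1)}$. In particular, one hidden layer of quadratic neurons attains $N^{-5/4+o(1)}$, which is faster than the curvelet rate. We also show that $\delta^{-1/m+o(1)}$ ReLU or Heaviside neurons are necessary and sufficient to reproduce the indicator function of a cluster to within $1/4$ outside a $\delta$-neighborhood of its boundary. This second result holds without any restriction on the weights.
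\end{abstract}

\noindent\textbf{MSC:} 41A25, 41A30, 53A15, 68T07\\
\textbf{Keywords:} Quadratic neural network; convergence rates; lower bounds; osculating conic; clustering

\section{Introduction}
A \emph{shallow quadratic neural network} on the plane is a function
\begin{equation}\label{eq:net}
G(\vx)=\sum_{j=1}^N\alpha_j\,\sigma(q_j(\vx)),\qquad q_j(\vx)=\vx^TA_j\vx+\mathbf w_j^T\vx+\theta_j .
\end{equation}
We call $\sigma$ the \emph{activation function}, the $q_j$ the \emph{decision functions} and $\alpha=(\alpha_j)$ the \emph{outer weights}. The choice $A_j=0$ gives the usual affine linear networks. Quadratic neurons were studied in \cite{Tsa19,Fan20}. Frischauf, Scherzer and Shi \cite{FSS21} sorted them into circular, elliptic, parabolic and hyperbolic types and proved universality for each type. For circular neurons they obtained the rate $N^{-1/2}$ for functions with summable coefficients in a wavelet system. Their experiments on planar clusters suggest that quadratic neurons are more economical than affine linear ones, and that the best type depends on the cluster (see also \cite{FSS24a,FSS24b}). Their theorems do not distinguish between the types.

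We study this question for the functions behind those experiments: indicator functions of planar clusters, and more generally functions that are smooth apart from a jump along a smooth curve $\Gamma$. For such functions wavelets and ridgelets give the $L^2$-rate $N^{-1/2}$ \cite{CD99}. For a disc, arbitrary ridge functions do no better in order than polynomials \cite{Osk97}. Curvelets give $N^{-1}(\log N)^{3/2}$ \cite{CD04}. The work closest to ours is that of Erb, Hangelbroek and Ron \cite{EHR19}, who transfer the curvelet rate to anisotropic Gaussians, that is, to elliptic neurons with exponential activation. They need only $C^2$ smoothness. To our knowledge no faster rate was known for \eqref{eq:net}, even for analytic curves, apart from unions of ellipses such as the Shepp--Logan phantom \cite{FSS24a}. Higher smoothness of $\Gamma$ is exploited by bandelets \cite{LM05}, surflets \cite{CWBB09} and deep networks \cite{PV18}. These methods can restrict a curved edge to a small window. A neuron in \eqref{eq:net} has no such window: its edge runs along a whole conic.

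Our results are governed by the \emph{order of contact} $m$ between $\Gamma$ and the admissible conics. Table~\ref{tab} applies to every smooth cluster boundary that does not consist of ellipses only.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Decision functions & $m$ & $L^2$-error & Neurons for resolution $\delta$\\
\hline\hline
Affine linear & $2$ & $N^{-1/2}$ & $\delta^{-1/2}$\\
Circular & $3$ & $N^{-3/4}$ & $\delta^{-1/3}$\\
Parabolic & $4$ & $N^{-1}$ & $\delta^{-1/4}$\\
Elliptic, if no osculating conic is a hyperbola & $5$ & $N^{-5/4}$ & $\delta^{-1/5}$\\
Elliptic, otherwise & $4$ & $N^{-1}$ & $\delta^{-1/4}$\\
Hyperbolic, if no osculating conic is an ellipse & $5$ & $N^{-5/4}$ & $\delta^{-1/5}$\\
Hyperbolic, otherwise & $4$ & $N^{-1}$ & $\delta^{-1/4}$\\
General quadratic & $5$ & $N^{-5/4}$ & $\delta^{-1/5}$\\
\hline
\end{tabular}
\caption{Sharp orders, up to $o(1)$ in the exponents. The $L^2$-column refers to $\norm{\alpha}_2\le1$.}
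\label{tab}
\end{table}

The contributions of this paper are the following.
\begin{itemize}
\item For sigmoid networks with $\norm{\alpha}_2\le1$, the best $L^2$-error is $N^{-m/4+o(1)}$ (Theorem~\ref{th:rate}). The lower bound holds for each individual target, all bounded activation functions and all inner weights. We also find the least $\ell^1$-norm of $\alpha$ needed for a given error.
\item For the generalized decision functions of \cite{FSS21}, built from $m$ features, the rate on regular arcs is again $N^{-m/4+o(1)}$ (Theorem~\ref{th:general}). For polynomials of degree $d$ the exponent is $d(d+3)/8$.
\item Resolving a cluster at scale $\delta$ takes $\delta^{-1/m+o(1)}$ neurons (Theorem~\ref{th:cluster}). For ReLU and Heaviside networks no weight is restricted. On some clusters elliptic neurons are polynomially more efficient than hyperbolic ones, and on others the reverse is true (Example~\ref{ex:types}).
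\end{itemize}
For much larger outer weights we do not determine the $L^2$-exponent. If they grow polynomially in $N$, we show that it lies between $m/4$ and $m/2$ (Corollary~\ref{co:large}).

The exponent $m/4$ arises as follows. A conic stays within $\delta$ of $\Gamma$ along an arc of length $h=\delta^{1/m}$, so $1/h$ arcs are needed. We cancel the unwanted part of each conic with about $1/h$ neurons, whose decision functions are affine linear perturbations of multiples of its equation. Hence $N\approx\delta^{-2/m}$ neurons give the error $\delta^{1/2}$. The proofs use several classical tools: Radon inversion, which was applied to networks in \cite{CarDic89,Ito91}, random sampling in the manner of Maurey and Barron \cite{Bar93}, and van der Corput's method \cite{Ste93}.

\section{Decision functions and their order of contact}\label{sec:contact}

\begin{notation}
Let $\I=[0,1]^2$. Positive constants $c,C$ may depend on the target, the activation function, the class of decision functions and auxiliary parameters $\epsilon,k,\kappa_0$. They never depend on the network or on $N,\delta,K,M$. A \emph{test function} is a $C^\infty$ function supported in a ball $\{|z|\le R\}$. The radius $R$ and the bound on each derivative are always constants in the sense just described.

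A \emph{smooth sigmoid} is a function $\sigma$ such that $\sigma'$ is a Schwartz function, $\sigma(-\infty)=0$ and $\sigma(\infty)=1$. The main example is $\sigma(v)=1/(1+\mathrm e^{-v})$.
\end{notation}

\begin{definition}[Classes of decision functions]
Let $\D_l$ be the space of affine linear functions on $\R^2$. A \emph{class} is a nonempty closed subset $\D$ of a finite-dimensional subspace of $C^\infty(\R^2)$ such that $\R\D+\D_l\subseteq\D$. A \emph{$\D$-network} is a finite sum $\sum_j\alpha_j\sigma(q_j)$ with $q_j\in\D$. The six \emph{quadratic classes} consist of the functions $\vx^TA\vx+\mathbf w^T\vx+\theta$, with $A$ symmetric, subject to
\[
\D_l: A=0,\qquad \D_c: A\in\R I,\qquad \D_p:\det A=0,\qquad \D_e:\det A\ge0,\qquad \D_h:\det A\le0,
\]
and to no condition for $\D_q$.
\end{definition}
For continuous $\sigma$, the best approximation errors do not change if the inequalities defining $\D_e$ and $\D_h$ are made strict.

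\begin{definition}[Target functions]\label{de:target}
Let $\Omega\ne\emptyset$ be an open set with $\overline\Omega\subset(0,1)^2$ and $C^\infty$ boundary $\Gamma$. We approximate
\[
g=g_0+g_1\mathbf 1_\Omega,\qquad g_0,g_1\in C^\infty(\R^2).
\]
Unless stated otherwise, $g_1$ has no zero on $\Gamma$ and some component of $\Gamma$ is not an ellipse.
\end{definition}

\begin{definition}[Order of contact]
For $P\in\Gamma$ let $m_P(\D)$ be the supremum, over $q\in\D\setminus\{0\}$, of the order to which $q|_\Gamma$ vanishes at $P$. We put $m(\D):=\min_{P\in\Gamma}m_P(\D)$.
\end{definition}

We recall the classical computation of osculating conics (see \cite{Bla23}). Write $\Gamma$ locally as $y=\phi(x)$ in Cartesian coordinates $(x,y)$. At $P=(x_0,\phi(x_0))$ set
\begin{equation}\label{eq:XY}
X=x-x_0,\qquad Y=y-\phi(x_0)-\phi'(x_0)X,\qquad a_k=\phi^{(k)}(x_0)/k!.
\end{equation}
On $\Gamma$ we have $Y=a_2X^2+a_3X^3+\cdots$. If $a_2\ne0$, then $1,X,X^2,XY,Y^2$ vanish on $\Gamma$ to the exact orders $0,1,2,3,4$. The polynomial
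\begin{equation}\label{eq:conic}
q=Y-a_2X^2-\frac{a_3}{a_2}XY-b_2Y^2
\end{equation}
vanishes to order at least $4$ for every $b_2$. It vanishes to order at least $5$ exactly when
\begin{equation}\label{eq:b2}
b_2=(a_2a_4-a_3^2)/a_2^3 .
\end{equation}
This choice gives the \emph{osculating conic}. Its multiples are the only elements of $\D_q$ that vanish to order at least $5$. The determinant of its quadratic part has the sign of
\[
4a_2a_4-5a_3^2=\tfrac1{36}\bigl(3\phi''\phi''''-5(\phi''')^2\bigr),
\]
which is the sign of the affine curvature. We call a point with $a_2\ne0$ \emph{elliptic} if this number is positive and \emph{hyperbolic} if it is negative.

\begin{proposition}\label{pr:m}
We have $m(\D_l)=2$, $m(\D_c)=3$, $m(\D_p)=4$ and $m(\D_q)=5$. Moreover, $m(\D_e)=4$ if $\Gamma$ has a hyperbolic point, and $m(\D_e)=5$ otherwise. Likewise $m(\D_h)=4$ if $\Gamma$ has an elliptic point, and $m(\D_h)=5$ otherwise.
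\end{proposition}
\begin{proof}
The tangent line, the osculating circle and $Y^2\in\D_p=\D_e\cap\D_h$ give the orders $2$, $3$ and $4$, or more, at every point. If $a_2=0$, then $Y^2$ vanishes to order at least $6$. If $a_2\neq0$, then $m_P(\D_l)=2$, and $m_P(\D)\ge5$ holds exactly when the osculating conic lies in $\D$.

It remains to prove the upper bounds for $\D_c$, $\D_p$ and $\D_q$. Let $\Gamma_0$ be a component that is not an ellipse, and let $U\subseteq\Gamma_0$ be a maximal arc of nonzero curvature $\kappa$. On $U$ the conditions $m_P(\D_c)>3$, $m_P(\D_p)>4$ and $m_P(\D_q)>5$ read
\[
\kappa'=0,\qquad \bigl(|\phi''|^{-2/3}\bigr)''=0,\qquad \bigl(|\phi''|^{-2/3}\bigr)'''=0 .
\]
The last equation is $a_2^2a_5-3a_2a_3a_4+2a_3^3=0$. These are the differential equations of circles, parabolas and conics. If one of them held on all of $U$, then $U$ would lie in a nondegenerate conic. The curvature of such a conic never vanishes, so $U$ would have no endpoints and $\Gamma_0$ would be an ellipse.
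\end{proof}

\begin{example}\label{ex:types}
On a small $C^4$-perturbation of an ellipse all points are elliptic. If the perturbed curve is not an ellipse, then $m(\D_e)=5$ and $m(\D_h)=4$.

Now consider the curve with curvature $\kappa(s)=1+2\cos ns$ in terms of arc length $s\in[0,2\pi]$. It is closed for $n\ge2$ by symmetry. For large $n$ it is $C^1$-close to a circle and hence simple. In coordinates with $\phi'(x_0)=0$ we get, for $n\ge12$,
\[
3\phi''\phi''''-5(\phi''')^2=3\kappa\kappa''-5(\kappa')^2+9\kappa^4\le-6n^2+729<0 .
\]
Scaled into $\I$, this curve has $m(\D_h)=5$ and $m(\D_e)=4$.
\end{example}

\section{Approximation of curved bumps}\label{sec:bumps}
Let $\Phi$ be a test function on $\R^3$ and let $\nu$ be the uniform probability measure on $S^2$. Radon's inversion formula (see \cite[Chapter II]{Nat86}) states that
\begin{equation}\label{eq:radon}
\Phi(z)=\int_{S^2}\Phi_e(e\cdot z)\,d\nu(e),\qquad \Phi_e(p):=-\frac1{2\pi}\,\partial_p^2\int_{e\cdot z'=p}\Phi(z')\,dz' .
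\end{equation}
The \emph{profiles} $\Phi_e(p)$ vanish for $|p|\ge R$, have bounded derivatives of all orders in $(e,p)$, and satisfy $\Phi_{-e}(-p)=\Phi_e(p)$.

We will substitute $z=(u,t,w)$ with $t\in\D$ and $u,w\in\D_l$. Then every affine function of $z$ lies in $\D$. The range of $t$ will be much larger than that of $u$. The next lemma shows that only the range of $u$ affects the number of neurons.

\begin{lemma}\label{le:slab}
Let $\sigma$ be a smooth sigmoid, $\Phi$ a test function on $\R^3$, $C_0$ a constant, $k\ge3$ and $M,K\ge1$. There are at most $CMK^6$ affine functions $\ell_j$ on $\R^3$ and weights with $\norm{\alpha}_1\le C$ such that
\[
\Bigl|\Phi(z)-\sum_j\alpha_j\sigma(\ell_j(z))\Bigr|\le CK^{-k}\quad\text{for all }z=(u,t,w)\text{ with }|u|\le M,\ t\in\R,\ |w|\le C_0 .
\]
\end{lemma}
\begin{proof}
\textbf{Choice of the directions.} Parametrize a hemisphere by
\[
e=(\sech\rho\,\tanh\tau,\ \sech\rho\,\sech\tau,\ \tanh\rho),\qquad(\tau,\rho)\in\R^2 .
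\]
Then \eqref{eq:radon} becomes $\Phi(z)=\iint F_z\,d\tau\,d\rho$, where $F_z=\frac1{2\pi}\Phi_e(p)\sech\tau\,\sech^2\rho$ and
\[
p=p_1+p_2+p_3,\qquad p_1=u\sech\rho\,\tanh\tau,\quad p_2=t\sech\rho\,\sech\tau,\quad p_3=w\tanh\rho .
\]
On the support of $F_z$ we have $|p|\le R$. Hence $|p_1+p_2|\le C$ and $|p_2|\le CM$ there, whatever the value of $t$. Every derivative of $\sech$ is bounded by a multiple of $\sech$, and every derivative of $\tanh$ is bounded. So $|\partial_\rho^ip|\le C$ and $|\partial_\tau^ip|\le CM$ on the support, for $1\le i\le k$. It follows that
\[
M^{-k}|\partial_\tau^kF_z|+|\partial_\rho^kF_z|\le C\sech\tau\,\sech^2\rho,
\qquad
|\widehat{F_z}(\xi_1,\xi_2)|\le C\bigl(|\xi_1|/M+|\xi_2|\bigr)^{-k}.
\]
By Poisson summation, the Riemann sum of $F_z$ over the lattice $(MK)^{-1}\Z\times K^{-1}\Z$ differs from the integral by at most $CK^{-k}$. Dropping the nodes outside $[-K,K]^2$ costs at most $C\mathrm e^{-K}$. There remain at most $CMK^4$ profiles $\Phi_e(e\cdot z)$. Their weights are positive, independent of $z$, and have bounded sum.

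\textbf{Approximation of a profile.} For a profile $\psi$ and $i=1,\dots,k$ put
\[
\psi_i(p):=\int\psi'(s)\,\sigma\bigl(K(p-s)/i\bigr)\,ds=\int\psi(p-iv/K)\,\sigma'(v)\,dv .
\]
The function $\psi-\sum_{i=1}^k(-1)^{i-1}\binom ki\psi_i$ is the integral against $\sigma'(v)$ of a $k$-th difference of $\psi$ with step $v/K$. It is therefore $O(K^{-k})$ uniformly on $\R$. In the first integral for $\psi_i$, the integrand is supported in $[-R,R]$ and its $k$-th derivative in $s$ is $O(K^k)$. Its Riemann sum with step $K^{-2}$ thus has error $O(K^{-k})$, again by Poisson summation. This uses $O(K^2)$ sigmoids, with weights bounded in $\ell^1$.
\end{proof}

A narrow strip around an arc of a conic usually contains a second arc of that conic. We will remove it with an affine linear factor $w$ that has opposite signs on the two arcs. This leads to the following building blocks. From now on $\delta\le1/2$.

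\begin{definition}[Conic bumps]\label{de:bump}
Let $\D$ be a quadratic class. A \emph{conic bump} of length $h\in(0,1]$ at resolution $\delta$ is a function on $\I$ of the form
\[
B=\Psi_0(u,t)+w\,\Psi_1(u,t),\qquad t\in\D,\quad u,w\in\D_l .
\]
Here $\Psi_0,\Psi_1$ are test functions on $\R^2$ that vanish for $|u|\ge2$, and on $\I$ we require
\begin{equation}\label{eq:bump}
|u|\le C/h,\qquad |u|+|t|+|w|\le C\delta^{-2},\qquad w^2\le C(1+|t|)\ \text{ wherever }|u|\le2 .
\end{equation}
\end{definition}

\begin{lemma}\label{le:bump}
Let $\sigma$ be a smooth sigmoid, $k\ge3$ and $K\ge1$. For every conic bump $B$ there is a $\D$-network $G$ with at most $Ch^{-1}K^6\log(1/\delta)$ neurons such that
\[
\norm{\alpha}_1\le CK\log(1/\delta),\qquad \sup_\I|B-G|\le CK^{1-k}\log(1/\delta).
\]
\end{lemma}
\begin{proof}
Let $\Theta(u,t)=\int_{-\infty}^t\Psi_1(u,t')\,dt'$. Choose $d_0,\dots,d_k$ such that $\sum_id_iT(i)=T'(0)$ for all polynomials $T$ of degree at most $k$. Taylor's formula gives
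\[
\Bigl|w\Psi_1(u,t)-K\sum_{i=0}^kd_i\,\Theta(u,t+iw/K)\Bigr|\le C|w|^{k+1}K^{-k}.
\]
The function $\Theta(u,\cdot)$ is constant on each of the half-lines $\pm t\ge R$, and $\sum_i d_i=0$. So the left-hand side vanishes unless $|u|\le2$ and $|t|\le R+k|w|$. In that case \eqref{eq:bump} gives $w^2\le C(1+|w|)$, hence $|w|\le C$. The error is therefore $O(K^{-k})$ on $\I$.

A dyadic partition of unity in $t$ gives $\Theta(u,t)=\sum_{l\ge0}\Theta_l(u,2^{-l}t)$. The $\Theta_l$ are test functions uniformly in $l$, because $\partial_t\Theta=0$ for $|t|\ge R$. By \eqref{eq:bump}, only $O(\log(1/\delta))$ values of $l$ contribute on $\I$.

Up to the error $O(K^{-k})$, the bump is thus a combination of $O(\log(1/\delta))$ functions $\Psi(u,t')$, with test functions $\Psi$, with $t'\in\D$ and with coefficients $O(K)$. Each $\Psi$ is the restriction of a test function on $\R^3$ to the plane on which the third variable is zero. Apply Lemma~\ref{le:slab} to each of them with $M=C/h$.
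\end{proof}

The next lemma contains the geometry, including the treatment of points where the curvature vanishes. It is proved in Appendix~\ref{sec:app}.

\begin{lemma}[Decomposition]\label{le:dec}
Let $\D$ be a quadratic class, $m=m(\D)$ and $0<\epsilon\le1/5$. For every small $\delta$ there is a sum $g_\delta=\sum_{i=1}^nB_i$ of conic bumps at resolution $\delta$ such that $|g_\delta|\le C$ on $\I$, and $g_\delta(\vx)=g(\vx)$ for all $\vx\in\I$ with $\dist(\vx,\Gamma)\ge\delta$. The lengths $h_i$ and first coordinates $u_i$ of the bumps satisfy
\begin{equation}\label{eq:counts}
n\le C\delta^{-1/m-\epsilon},\qquad \sum_i\frac1{h_i}\le C\delta^{-2/m-\epsilon},\qquad \sup_\I\sum_i\frac1{1+|u_i|}\le C\delta^{-2\epsilon}.
\end{equation}
\end{lemma}

\section{Convergence rates}\label{sec:rates}
\subsection{Lower bounds}
In this subsection $\D$ is an arbitrary class. We assume only that there is a point $P\in\Gamma$ with $g_1(P)\ne0$ and $m:=m_P(\D)<\infty$. Since $\D_l\subseteq\D$, we have $m\ge2$. Choose coordinates with origin $P$ in which $\Omega$ is locally $\{y>\phi(x)\}$ and $\phi'(0)=0$. For $q\in\D$ write
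\[
Q(x,s)=q(x,\phi(x)+s),\qquad Q_0(x)=Q(x,0).
\]
Fix a norm on the span of $\D$ and put $|q|_*=\norm{q-q(P)}$.

We use the standard sublevel estimate (see \cite{CCW99}): if $k\ge1$ and $|v^{(k)}|\ge c$ on an interval, then the subset on which $|v|\le\mu$ has measure at most $C\mu^{1/k}$.

\begin{lemma}\label{le:sub}
There is an interval $J$ around $0$ with the following property. For every $q\in\D$ with $|q|_*=1$ there is $k\in\{1,\dots,m\}$ such that $|Q_0^{(k)}|\ge c$ on $J$. In particular,
\[
|\{x\in J:|Q_0(x)|\le\mu\}|\le C\mu^{1/m}\qquad\text{for }0<\mu\le1 .
\]
\end{lemma}
\begin{proof}
The set $\{q\in\D:q(P)=0,\ |q|_*=1\}$ is compact. On it, $\max_{1\le k\le m}|Q_0^{(k)}(0)|$ is continuous and positive, hence bounded below. The derivatives of $Q_0$ of orders $1,\dots,m+1$ are uniformly bounded near $0$ and do not change when a constant is added to $q$. So the lower bound persists on a fixed interval.
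\end{proof}

We shrink $J$ so that $|\phi'|\le1$ and $|g_1(x,\phi(x))|\ge c$ on a neighborhood of $J$.

\begin{lemma}\label{le:lower}
Let $G=\sum_j\alpha_j\sigma_j(q_j)$ be a finite sum with $q_j\in\D$ and Borel functions $|\sigma_j|\le1$. Then
\[
\norm{g-G}_{L^2(\I)}\ge c\,(1+\norm{\alpha}_1)^{-m/2}.
\]
\end{lemma}
\begin{proof}
For small $\delta$ we measure the jump of a function $F$ across $\Gamma$ by
\[
\Lambda(F):=\frac1\delta\int_0^\delta\int_J\bigl[F(x,\phi(x)+s)-F(x,\phi(x)-s)\bigr]\,dx\,ds .
\]
Then $|\Lambda(g)|\ge c_1$ for a constant $c_1>0$, and $|\Lambda(F)|\le C\delta^{-1/2}\norm{F}_{L^2(\I)}$. We claim that
\begin{equation}\label{eq:one}
|\Lambda(\sigma\circ q)|\le C\delta^{1/m}\qquad\text{for all }q\in\D\text{ and all Borel functions }|\sigma|\le1 .
\end{equation}
Granting this, choose $\delta=c_2(1+\norm{\alpha}_1)^{-m}$ with a small constant $c_2$. Then $|\Lambda(G)|\le c_1/2$, and so $\norm{g-G}_{L^2(\I)}\ge c\delta^{1/2}$.

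The claim is trivial for constant $q$. Otherwise we rescale the argument of $\sigma$ so that $|q|_*=1$. The map $\sigma\mapsto\Lambda(\sigma\circ q)$ is integration against a finite signed measure, so it suffices to treat $\sigma\in C^1$. Let $\mu=\delta^{1-1/m}$, and let $k$ be as in Lemma~\ref{le:sub}.

The set $\{|Q_0'|\le\mu\}$ is empty if $k=1$. Otherwise it has measure at most $C\mu^{1/(m-1)}=C\delta^{1/m}$. It therefore contributes at most $C\delta^{1/m}$ to $\Lambda(\sigma\circ q)$.

The rest of $J$ splits into at most $3m$ intervals $I$ with $\int_I|Q_0''|/(Q_0')^2\le C/\mu$. For $k=1$ take $I=J$. For $k\ge2$, Rolle's theorem shows that cutting at the zeros of $Q_0'\pm\mu$ and $Q_0''$ produces at most $3m$ intervals, and $Q_0'$ is monotone on each. For $x\in I$ and $|s|\le\delta$ we have $Q_x=Q_0'+O(\delta)$ and $Q_{xx}=Q_0''+O(\delta)$. In particular $|Q_x|\ge|Q_0'|/2\ge\mu/2$. Integration by parts gives
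\[
\Bigl|\partial_s\int_I\sigma(Q)\,dx\Bigr|=\Bigl|\int_I\frac{Q_s}{Q_x}\,\partial_x\bigl[\sigma(Q)\bigr]\,dx\Bigr|
\le\frac C\mu+C\int_I\frac{|Q_0''|+\delta}{(Q_0')^2}\,dx\le\frac C\mu .
\]
So $I$ contributes at most $C\delta/\mu=C\delta^{1/m}$. This proves \eqref{eq:one}.
\end{proof}

\subsection{Quadratic decision functions}
Let $E_N(g,\D)$ be the infimum of $\norm{g-G}_{L^2(\I)}$ over all $\D$-networks $G$ with at most $N$ neurons and $\norm{\alpha}_2\le1$.

\begin{theorem}[$L^2$-convergence]\label{th:rate}
Let $\sigma$ be a smooth sigmoid, let $g$ be as in Definition~\ref{de:target}, let $\D$ be a quadratic class and let $m=m(\D)$. For all $\epsilon>0$ and $N\in\N$,
\begin{equation}\label{eq:rate}
cN^{-m/4}\le E_N(g,\D)\le CN^{-m/4+\epsilon}.
\end{equation}
Moreover, among $\D$-networks of any size with $L^2$-error at most $E$, the infimum of $\norm{\alpha}_1$ is $E^{-2/m+o(1)}$ as $E\to0$.
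\end{theorem}
\begin{proof}
Both lower bounds follow from Lemma~\ref{le:lower}, applied at a point with $m_P(\D)=m$, since $\norm{\alpha}_1\le\sqrt N\norm{\alpha}_2$.

For the upper bounds let $\epsilon\le1/5$ and take $g_\delta$ from Lemma~\ref{le:dec}. Then $\norm{g-g_\delta}_{L^2(\I)}\le C\delta^{1/2}$. Apply Lemma~\ref{le:bump} to each bump with $K=\delta^{-\epsilon}$ and $k\ge3/\epsilon$. By \eqref{eq:counts}, the sum $G$ of the resulting networks has $N'$ neurons, where
\[
N'\le C\delta^{-2/m-8\epsilon},\qquad S:=\norm{\alpha}_1\le C\delta^{-1/m-3\epsilon},\qquad \sup_\I|g_\delta-G|\le C\delta .
\]
Thus $\norm{g-G}_{L^2(\I)}\le C\delta^{1/2}$, which proves the statement on $\norm{\alpha}_1$.

Given a large $N$, choose $\delta$ comparable to $N^{-1/(2/m+8\epsilon)}$ such that $N'\le N/2$ and $S^2\le N/2$. Split the $j$-th neuron into $\lceil N|\alpha_j|/(2S)\rceil$ copies with equal weights. This gives at most $N$ neurons, each with a weight of modulus at most $2S/N$. The sum of the squared weights is at most $2S^2/N\le1$. Since $\epsilon$ is arbitrary, \eqref{eq:rate} follows.
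\end{proof}

By Lemma~\ref{le:lower}, the exponent $m/4$ remains sharp if the constraint is relaxed to $\norm{\alpha}_1\le N^{1/2+o(1)}$, and no other bounded activation function improves it.

\subsection{Generalized decision functions}
Let $\mathbf f:\R^2\to\R^m$ be smooth, with the two coordinate functions as its first components. As in \cite{FSS21}, put $\D(\mathbf f)=\{\mathbf w^T\mathbf f+\theta:\mathbf w\in\R^m,\theta\in\R\}$. Suppose that the first $m$ derivatives of $\mathbf f$ along $\Gamma$ are linearly independent at $P$. Then $m_P(\D(\mathbf f))=m$, and the decision function that attains this order is unique up to a factor. If in addition its gradient at $P$ is nonzero, we call $P$ \emph{regular}.

\begin{theorem}\label{th:general}
Let $\sigma$ be a smooth sigmoid and let $g=g_0+g_1\mathbf 1_\Omega$, where now $g_1$ may have zeros on $\Gamma$. Assume that $g_1|_\Gamma\not\equiv0$ and that all points of $\Gamma\cap\supp g_1$ are regular. Then \eqref{eq:rate} holds for $\D=\D(\mathbf f)$.
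\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{le:lower}. For the upper bound we use the layers $L_\delta$ from \eqref{eq:layer}, with charts centered at regular points and $\phi(0)=\phi'(0)=0$. Regularity is an open condition. Let $q_{x_0}$ be the decision function of order $m$ at $(x_0,\phi(x_0))$, normalized by $\partial_yq_{x_0}=1$ at this point. It depends smoothly on $x_0$. Choose $\varrho>0$ such that $\partial_yq_{x_0}\ge1/2$ and $|\phi(x)|\le\varrho/2$ for $|x_0|,|x|,|y|\le2\varrho$. We let the cutoff of the chart be supported in $|x|\le\varrho$.

Split $L_\delta$ by a partition of unity in $x$ into $O(1/h)$ pieces of length $h=\delta^{1/m}$. The piece centered at $x_0$ is a test function of $u=(x-x_0)/h$ and $s=(y-\phi(x))/\delta$, supported in $[-2,2]^2$. On $[-3,3]^2$, the function $t=q_{x_0}/\delta$ and all its derivatives in $(u,s)$ are bounded, because $q_{x_0}|_\Gamma$ vanishes to order $m$. Also $\partial_st\ge1/2$. Since $q_{x_0}$ increases in $y$ for $|y|\le2\varrho$, the piece equals $\Psi(u,t)\beta(y)$. Here $\Psi$ is a test function, and $\beta$ is a fixed cutoff that equals $1$ on $[-\varrho,\varrho]$ and vanishes outside $[-2\varrho,2\varrho]$.

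Lemma~\ref{le:slab} applies directly, with $w=y$ and $M=C/h$. Summing over the pieces and the dyadic layers, we conclude as in Theorem~\ref{th:rate}.
\end{proof}

\begin{example}
For polynomials of degree at most $d$ we have $m=d(d+3)/2$. Thus cubic neurons give $N^{-9/4+o(1)}$ and quartic neurons give $N^{-7/2+o(1)}$ on regular arcs. Such arcs exist for every $d$. Indeed, on an irreducible curve $y=\phi_0(x)$ of degree $d$ these polynomials span a space of dimension $m$. Place the origin at a smooth point where its Wronskian is nonzero. Then the origin is a regular point of $y=\phi_0(x)+x^m$.
\end{example}

\section{Clustering applications}\label{sec:cluster}
In clustering one wants the output to be close to the correct label at every point that is not too close to the boundary.

\begin{definition}
A function $G$ \emph{resolves $\Omega$ at scale $\delta$} if $|G(\vx)-\mathbf 1_\Omega(\vx)|\le1/4$ for all $\vx\in\I$ with $\dist(\vx,\Gamma)\ge\delta$.
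\end{definition}

In this section $\D$ is a quadratic class and $m=m(\D)$. We take $\phi$ and $J$ from Section~\ref{sec:rates}, at a point with $m_P(\D)=m$.

\begin{lemma}\label{le:segment}
Let $G$ be a $\D$-network with $N$ neurons. For all $x$ in a subset of $J$ of measure at least $|J|/2$, the function $s\mapsto G(x,\phi(x)+s)$ has the following property on $|s|\le cN^{-m}$.
\begin{itemize}
\item If $\sigma$ is the ReLU or the Heaviside function, it is a polynomial of degree at most $2$.
\item If $\sigma$ is a smooth sigmoid, its $k$-th derivative is bounded by $C\norm{\alpha}_1N^{mk}$, for each $k\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Constant neurons can be ignored. Let $\mu=c_3N^{-m}$ with a small constant $c_3$. By Lemma~\ref{le:sub}, on at least half of $J$ we have $|q_j(x,\phi(x))|>\mu|q_j|_*$ for all $j$. For such $x$ and $|s|\le c\mu$, the function $Q=q_j(x,\phi(x)+s)$ satisfies $|Q|\ge\mu|q_j|_*/2$. So no decision function changes sign, which proves the first statement. Moreover, $|\partial_s^iQ|\le C|q_j|_*\le C|Q|/\mu$ for $i\ge1$. Since $v^i\sigma^{(i)}(v)$ is bounded for every $i$, the chain rule gives $|\partial_s^k\sigma(Q)|\le C\mu^{-k}$.
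\end{proof}

\begin{theorem}[Number of neurons]\label{th:cluster}
Let $N(\delta)$ be the least number of neurons in a $\D$-network that resolves $\Omega$ at scale $\delta$. If $\sigma$ is the ReLU or the Heaviside function and all weights are unrestricted, then for every $\epsilon>0$ and all small $\delta$,
\[
c\,\delta^{-1/m}\le N(\delta)\le C\delta^{-1/m-\epsilon}.
\]
If $\sigma$ is a smooth sigmoid and $|\alpha_j|\le\delta^{-\kappa_0}$ is required for a fixed $\kappa_0\ge0$, then $N(\delta)=\delta^{-1/m+o(1)}$.
\end{theorem}
\begin{proof}
\textbf{Lower bound.} For each $k\ge3$ there is $L>1$ such that no polynomial of degree less than $k$ is within $1/3$ of $\mathbf 1_{s>0}$ on $1\le|s|\le L$. Otherwise, rescaling to $[-1,1]$ and letting $L\to\infty$ would produce a polynomial that is at least $2/3$ on $(0,1]$ and at most $1/3$ on $[-1,0)$.

Suppose that $G$ resolves $\Omega$ with $N$ neurons. For small $\delta$, the points $(x,\phi(x)+s)$ with $x\in J$ and $2\delta\le|s|\le2L\delta$ have distance at least $\delta$ from $\Gamma$. For the ReLU and the Heaviside function, Lemma~\ref{le:segment} therefore forces $2L\delta>cN^{-m}$. For a smooth sigmoid, either the same inequality holds, or the Taylor remainder of order $k$ is at least $1/12$ somewhere on $|s|\le2L\delta$. In the second case $N\delta^{-\kappa_0}(\delta N^m)^k\ge c$, so that $N\ge c\delta^{-(k-\kappa_0)/(mk+1)}$. The exponent tends to $-1/m$ as $k\to\infty$.

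\textbf{Upper bound.} Apply Lemma~\ref{le:dec} to $g=\mathbf 1_\Omega$. By \eqref{eq:bump}, the function $w_i$ is bounded wherever $(u_i,t_i)$ lies in the support of the test functions of $B_i$. After inserting a cutoff in $w_i$, we thus have $B_i=\Phi_i(z_i)$ on $\I$, with $z_i=(u_i,t_i,w_i)$ and test functions $\Phi_i$ on $\R^3$.

Fix a Lipschitz function $\beta$ with $\mathbf 1_{[-R-1,R+1]}\le\beta\le\mathbf 1_{[-R-2,R+2]}$. If $e$ is uniformly distributed on $S^2$, then $e\cdot z$ is uniformly distributed on $[-|z|,|z|]$. Hence $\mathbb E\,\beta(e\cdot z)\le C/(1+|z|)$. Let $K=\lceil\delta^{-3\epsilon}\rceil$, draw independent uniform directions $e_{il}$ for $i\le n$ and $l\le K$, and set
\[
F=\frac1K\sum_{i,l}(\Phi_i)_{e_{il}}(e_{il}\cdot z_i),\qquad U=\frac1K\sum_{i,l}\beta(e_{il}\cdot z_i).
\]
By \eqref{eq:radon} and \eqref{eq:counts}, we have $\mathbb EF=g_\delta$ and $\mathbb EU\le C\delta^{-2\epsilon}$ at each point of $\I$. Both sums have terms of size $O(1/K)$ and variance $O(\delta^{-2\epsilon}/K)$. By Bernstein's inequality, each deviates from its mean by more than $1/16$ with probability at most $2\exp(-c\delta^{-\epsilon})$.

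The $z_i$ are polynomials of degree at most $2$, so \eqref{eq:bump} shows that $F$, $U$ and $g_\delta$ have Lipschitz constants at most $\delta^{-C}$ on $\I$. A union bound over a grid with polynomially many points in $1/\delta$ gives, for small $\delta$, a realization with
\[
|F-g_\delta|\le1/8\quad\text{and}\quad U\le C\delta^{-2\epsilon}\qquad\text{on }\I .
\]

Now let $\sigma$ be any bounded function with limits $0$ at $-\infty$ and $1$ at $\infty$. For the ReLU we use $v\mapsto v_+-(v-1)_+$. For $T\ge2$, replace each profile $\psi$ in $F$ by
\[
\tilde\psi(p)=\sum_{j\in\Z}\Bigl(\psi\bigl(\tfrac jT\bigr)-\psi\bigl(\tfrac{j-1}T\bigr)\Bigr)\,\sigma\Bigl(\lambda\bigl(p-\tfrac jT\bigr)\Bigr).
\]
This sum has $O(T)$ nonzero terms, with coefficients $O(1/T)$. At most one knot $j/T$ is closer to $p$ than $1/(2T)$. Hence $|\psi-\tilde\psi|\le C\beta/T+o(1)$ uniformly as $\lambda\to\infty$. The total change in $F$ is at most $CU/T+o(1)$. This is less than $1/8$ if $T$ is a large multiple of $\delta^{-2\epsilon}$ and $\lambda$ is large. The resulting network resolves $\Omega$. It has $O(nKT)=O(\delta^{-1/m-6\epsilon})$ neurons, and $|\alpha_j|\le1$ for small $\delta$.
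\end{proof}

Lemma~\ref{le:segment} also limits what large outer weights can achieve in $L^2$.

\begin{corollary}\label{co:large}
Let $\sigma$ be a smooth sigmoid, $\kappa_0\ge0$ and $\epsilon>0$. For large $N$, every $\D$-network with $N$ neurons and $|\alpha_j|\le N^{\kappa_0}$ satisfies $\norm{g-G}_{L^2(\I)}\ge cN^{-m/2-\epsilon}$.
\end{corollary}
\begin{proof}
Let $\delta=N^{-m-2\epsilon}$ and $k>(\kappa_0+1)/(2\epsilon)$. For at least half of all $x\in J$, the function $G(x,\phi(x)+s)$ is uniformly within $o(1)$ of a polynomial of degree less than $k$ on $|s|\le\delta$. On the same segment $g$ is within $O(\delta)$ of a step function with a jump of size at least $c$ at $s=0$. So the squared error integrates to at least $c\delta$ on each such segment.
\end{proof}

\begin{remark}\label{re:depth}
For this task quadratic neurons do not replace a second hidden layer. Take a test function $f$ that is positive in $\Omega$, negative in $\I\setminus\overline\Omega$, and satisfies $|f|\ge c\dist(\cdot,\Gamma)$ on $\I$. Lemma~\ref{le:slab} with $M=1$ gives an affine linear network $G$ with $O(\delta^{-\epsilon})$ neurons and $|f-G|\le c\delta/2$ on $\I$. For large $\lambda$, the network $\sigma(\lambda G)$ then resolves $\Omega$ at scale $\delta$. This also shows that the lower bounds concern the linear output in \eqref{eq:net}. They do not apply if only the sign of the output is used.
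\end{remark}

\section{Conclusion}
For piecewise smooth functions in the plane, the efficiency of a class of neurons is determined by its order of contact with the jump curve. Passing from affine linear to circular, parabolic and general quadratic neurons raises the $L^2$-exponent by $1/4$ at each step. The affine curvature of the boundary decides between elliptic and hyperbolic neurons. This gives a precise form to the observation in \cite{FSS21} that the type of layer should be matched to the cluster.

Two questions remain open. The first is whether large outer weights can improve the $L^2$-exponent $m/4$ for $m\ge3$. The second is to find the exponents in higher dimensions.

\appendix
\section{Decomposition into conic bumps}\label{sec:app}
\begin{proof}[Proof of Lemma~\ref{le:dec}]
\textbf{Reduction to layers.} By a partition of unity, $g$ is the sum of a smooth function and finitely many terms $\gamma(x,y)\mathbf 1_{y>\phi(x)}$, each in its own Cartesian coordinates. Here $\gamma\in C_c^\infty(\R^2)$ is supported over a compact interval $J_0$, and the graph of $\phi$ over a neighborhood of $J_0$ lies in $\Gamma$.

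Let $H$ be smooth, with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. We may assume that $\delta$ is a power of $2$. Define $g_\delta$ by replacing each $\mathbf 1_{y>\phi(x)}$ by $H((y-\phi(x))/\delta)$. Then $g_\delta$ is bounded and equals $g$ at distance at least $\delta$ from $\Gamma$. The difference $g_\delta-g_{2\delta}$ is a sum of boundedly many \emph{layers}
\begin{equation}\label{eq:layer}
L_\delta=\gamma(x,y)\bigl(H(s)-H(s/2)\bigr),\qquad s:=(y-\phi(x))/\delta,
\end{equation}
which vanish for $|s|\ge2$. For a fixed small $\delta_0$, the smooth function $g_{\delta_0}$ is a single bump on $\I$, with $(u,t)=\vx$, $w=0$ and $h=1$.

It therefore suffices to decompose one layer $L_\delta$, for small $\delta$, into bumps satisfying \eqref{eq:counts}. A bump at one resolution is also a bump at all finer ones, and the bounds in \eqref{eq:counts} sum geometrically over the dyadic scales.

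\medskip\noindent
\textbf{A local scale.} Cover $J_0$ by $O(\delta^{-\epsilon})$ intervals of length $\delta^\epsilon$, with a smooth partition of unity at this scale. Fix one interval and its cutoff $\chi$, and let $J'$ be the concentric interval of triple length. If $m\le3$, put $r\equiv1$.

If $m\ge4$, let $T$ be the Taylor polynomial of $\phi''$ of degree $\lceil1/\epsilon\rceil+2$ at the center of $J'$. If $T\equiv0$, replace it by the constant $\delta^2$. For small $\delta$ we have $|\phi^{(k+2)}-T^{(k)}|\le\delta$ on $J'$ for $k=0,1,2$. Let $Z$ be the set of complex zeros of $T$, and put
\[
r_0(x)=\min\{1,\dist(x,Z)\},\qquad r(x)=\max\{r_0(x),\delta^{1/3}\}.
\]
Since $T$ has bounded degree and bounded coefficients, $|T|\le Cr_0$ on $J'$. Factoring $T$ gives $|T^{(k)}|r_0^k\le C|T|$. So at every point of $J'$ the Taylor coefficients $a_k$ from \eqref{eq:XY} satisfy
\begin{equation}\label{eq:scale}
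|a_2|\le C_1r,\qquad |a_3|r^3+|a_4|r^4\le C_1(|a_2|r^2+\delta).
\end{equation}
Where $r\ne r_0$, the second inequality holds because $r^3=\delta$.

\medskip\noindent
\textbf{The partition.} Let $\eta\in(0,1/4]$ be a small constant, to be fixed below, and put
\[
h(x)=\eta\,\delta^{1/m}r(x)^{1-3/m}.
\]
This function is $\eta$-Lipschitz, and
\begin{equation}\label{eq:h}
\eta\delta^{1/2}\le h\le\eta r,\qquad h^m\le\delta,\qquad r^3(h/r)^m\le\delta .
\end{equation}
Cover $\supp\chi$ by steps $x_{i+1}=x_i+h_i$ with $h_i=h(x_i)$, starting at its left endpoint. These points stay in $J'$ because $\epsilon\le1/m$. Put $u_i=(x-x_i)/h_i$. Neighboring lengths differ by a factor of at most $2$. So there are test functions $\chi_i(u_i)$, supported in $|u_i|\le2$, whose sum is $1$ on $\supp\chi$.

The set $Z$ has boundedly many elements and $2(1-3/m)\le4/5<1$. Therefore
\[
\sum_i1\le C\int_{J'}\frac{dx}h\le C\delta^{-1/m},\qquad \sum_i\frac1{h_i}\le C\int_{J'}\frac{dx}{h^2}\le C\delta^{-2/m},
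\]
and for every $x\in\R$,
\[
\sum_i\frac1{1+|u_i|}=\sum_i\frac{h_i}{h_i+|x-x_i|}\le2\int_{J'}\frac{dx'}{\eta\delta^{1/2}+|x-x'|}\le C\log\frac1\delta .
\]
Summing over the $O(\delta^{-\epsilon})$ intervals gives \eqref{eq:counts}. It remains to show that $B=\chi\chi_iL_\delta$ is a conic bump of length $h_i$. We now write $h,r,u$ for $h_i,r(x_i),u_i$. Since $h\le\delta^\epsilon$, the piece $B$ is a test function of $(u,s)$ supported in $[-2,2]^2$.

\medskip\noindent
\textbf{Choice of the conic.} Use the coordinates \eqref{eq:XY} at $x_i$. On $\Gamma$ we have $Y=Y_1+Y_2$, where $Y_1=\sum_{k=2}^{m-1}a_kX^k$ and $Y_2$ is the Taylor remainder. Since $h^m\le\delta$, the function $Y_2$ and all its $u$-derivatives are $O(\delta)$ on $|u|\le3$, with constants independent of $\eta$.

We will choose
\[
q(X,Y)=Y-b_0X^2-b_1XY-b_2Y^2\in\D
\]
with two properties. First, $q(X,Y_1)$ has coefficients $O(\delta)$ as a polynomial in $u$. Second,
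\begin{equation}\label{eq:coef}
|b_0|\le C_2,\qquad|b_1|r\le C_2,\qquad|b_2|\delta\le C_2\eta,\qquad|b_2a_k|r^k\le C_2\quad(2\le k<m),
\end{equation}
where $C_2$ does not depend on $\eta$.
\begin{itemize}
\item \textbf{Case $m=2$.} Take $q=Y$. Here $Y_1=0$.
\item \textbf{Case $m=3$.} Take the osculating circle $q=Y-\frac{a_2}{1+a_1^2}\bigl(X^2+(Y+a_1X)^2\bigr)$. Its coefficients are bounded, so \eqref{eq:coef} holds for $\delta\le\eta$. The polynomial $q(X,Y_1)$ has bounded coefficients in $X$ and is divisible by $X^3$. Since $h^3\le\delta$, the first property follows.
\item \textbf{Case $m\ge4$ and $|a_2|r^2\le\delta/\eta$.} Take $q=Y$. By \eqref{eq:scale} and $h\le r$, the coefficients $a_kh^k$ of $Y_1$ are $O(\delta)$.
\item \textbf{Case $m\ge4$ and $|a_2|r^2>\delta/\eta$.} Take $q$ as in \eqref{eq:conic}, so that $b_0=a_2$ and $b_1=a_3/a_2$. If $m=4$, let $b_2=b_1^2/(4a_2)$. Then $q\in\D_p\subseteq\D$. If $m=5$, define $b_2$ by \eqref{eq:b2}. Then $q\in\D$, because the order of contact at this point is at least $5$.

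By \eqref{eq:scale}, $|a_3|r^3+|a_4|r^4\le2C_1|a_2|r^2$. Hence $|b_1|r$ and $|b_2a_2|r^2$ are bounded independently of $\eta$, and \eqref{eq:coef} follows. As a polynomial in $X/r$, the function $q(X,Y_1)$ has coefficients $O(|a_2|r^2)=O(r^3)$. It is divisible by $X^m$, because $q|_\Gamma$ and $Y_2$ vanish to order at least $m$. By \eqref{eq:h}, its coefficients in $u$ are $O(r^3(h/r)^m)=O(\delta)$.
\end{itemize}

\medskip\noindent
\textbf{Selection of the branch.} Put $t=q/\delta$ and $w=\partial_Yq=1-b_1X-2b_2Y$. Since $Y=Y_1+Y_2+\delta s$, we have for $|u|\le3$ and all $s\in\R$
\begin{equation}\label{eq:tw}
t=t_0(u)+w_0(u)s-b_2\delta s^2,\qquad w=\partial_st=w_0(u)-2b_2\delta s,
\end{equation}
where
\[
\delta t_0=q(X,Y_1)+Y_2\,(1-b_1X-2b_2Y_1-b_2Y_2),\qquad w_0=1-b_1X-2b_2Y_1-2b_2Y_2 .
\]
By \eqref{eq:coef} and $h\le\eta r$, the functions $b_1X$, $b_2Y_1$, $b_2Y_2$ and their $u$-derivatives are $O(\eta)$, with constants independent of $\eta$. We now fix $\eta$ so small that $|w_0-1|\le1/4$ and $|b_2|\delta\le1/24$. The functions $t_0$ and $w_0$ are bounded together with all their derivatives, and $1/2\le w\le3/2$ on $[-3,3]^2$.

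Thus $(u,s)\mapsto(u,t)$ maps $(-3,3)^2$ diffeomorphically onto a bounded open set. The derivatives of this map and of its inverse are uniformly bounded. Transport $B$ and $w$ by this map to functions $\Psi(u,t)$ and $\omega(u,t)\ge1/2$. Extended by zero, $\Psi_0=\Psi/2$ and $\Psi_1=\Psi/(2\omega)$ are test functions that vanish for $|u|\ge2$.

For $(u,t)\in\supp\Psi$, the first equation in \eqref{eq:tw} has one solution with $|s|\le2$. At this solution $w=\omega$ and $B=\Psi$. There is at most one other solution. At it $w=-\omega$, hence $|s|>3$ and $B=0$. For $(u,t)\notin\supp\Psi$ we also have $B=0$. In every case
\[
B=\Psi_0(u,t)+w\,\Psi_1(u,t).
\]
Finally, \eqref{eq:tw} gives $w^2=w_0^2-4b_2\delta(t-t_0)\le C(1+|t|)$ for $|u|\le2$. The other bounds in \eqref{eq:bump} follow from \eqref{eq:h} and \eqref{eq:coef}.
\end{proof}

\end{document}
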